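# On the Conflict between Accurate Gene Trees and Consistent Species Trees under Intralocus Recombination

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Summary methods estimate one tree per locus and combine these trees into a species tree. Some such pipelines are statistically inconsistent when loci recombine, and we ask whether a better gene tree estimator could repair them. We use the multi-species coalescent with Jukes–Cantor substitution, loci of any fixed length, piecewise-constant population sizes, and one unknown recombination rate shared by all lineages. For three species under a strict molecular clock, suppose that an estimator treats the species symmetrically and that some summary method is consistent when given its output. We prove that, on recombination-free loci, the estimator is then no more accurate than a rule that reads a single site. This bound is attained. For any number of species, consistency of exact ASTRAL imposes a bound on gene tree accuracy that is independent of locus length. It tends to 1/3 as an internal edge shrinks (an edge away from the root, if a clock is assumed). Without a clock, we also determine how the expected support for an edge depends on the surrounding edge lengths, for every consistent method that adds scores over loci. These results hold even if recombination is arbitrarily weak and population sizes are nearly equal. If severe bottlenecks are allowed, estimators on three or four species that resolve short edges from long loci favor a false topology across a branch of 0.1 coalescent units. [ASTRAL; gene tree estimation error; multi-species coalescent; phylogenetic invariants; recombination; statistical consistency]

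Incomplete lineage sorting causes genealogies to vary along the genome. A common response is to divide the genome into loci, estimate a tree for each, and pass the trees to a summary method such as ASTRAL (Mirarab et al. 2014). The usual consistency guarantee for this procedure assumes that each locus has a single genealogy and that its topology is estimated correctly.

Gatesy and Springer (2014) argued that these assumptions pull in opposite directions, since a locus long enough to resolve a tree is likely to have recombined. Roch and Warnow (2015) drew two mathematical questions from this criticism: whether summary methods have guarantees under recombination within loci, and whether they have guarantees under gene tree estimation error. They studied the second. Under a strict clock and without recombination, they proved that joining the closest pair in each triplet and taking a plurality vote is consistent at every locus length, down to one site. In that setting the same estimator gives accurate gene trees on long loci and a consistent species tree on all loci. They also cautioned against concluding that the limitations of existing summary methods are inherent.

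Two later results showed that particular pipelines can fail. Roch et al. (2019) proved that, without a clock, maximum likelihood gene trees from loci of bounded length can mislead summary methods. Hill and Roch (2022), in the work closest to ours, took up the first question. They showed that differences in recombination rate between lineages create an inconsistency zone for a triplet pipeline and a related quartet pipeline. By contrast, recombination leaves the distribution of a single site unchanged, which favors methods based directly on site patterns (Chifman and Kubatko 2014; Dasarathy et al. 2015; Zhang et al. 2025).

Both negative results concern specified gene tree estimators, so they leave a natural remedy open. One could correct the estimator's bias, let it search for breakpoints, discard suspect loci, or change the summary rule to compensate. Here the estimator may be any function of the alignment of a locus. We require the pipeline to be consistent when loci can recombine, and ask how accurate the estimator can be on a locus that has not recombined.

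Under Jukes–Cantor substitution, with piecewise-constant population sizes and an unknown recombination rate, the answers are as follows.

- **Three species, strict clock (Theorem 1).** If any summary rule is consistent with an estimator that treats species symmetrically, that estimator is no more accurate than one site. The one-site case of Roch and Warnow's method is therefore optimal.
- **Any number of species, strict clock (Theorem 2).** If exact ASTRAL is consistent, an edge away from the root that is short relative to the two edges below it receives expected quartet support at most slightly above 1/3. Longer loci do not help.
- **Size of the failure (Theorem 3).** On three or four species, every estimator that resolves short edges from long loci can be misled across a branch of 0.1 coalescent units. This holds at every positive recombination rate, but uses severe bottlenecks.
- **Any number of species, no clock (Theorem 4).** For every consistent method that adds scores over loci, the expected support for an edge is a combination of two explicit functions of the five surrounding edge lengths. They correspond to the invariants of Lake (1987) and of Cavender and Felsenstein (1987).

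The mechanism is the one identified by Hill and Roch: the sampled sequence of one species may descend from many ancestors while that of another descends from one. Unequal population sizes suffice to produce this difference. Our main step is to deduce a constraint on all estimators. If the informative sites of a locus are diluted with sites from an unresolved tree, a consistent pipeline must lose its preference for the true gene tree in exact proportion (Lemma 3). An estimator that accumulates evidence over many sites does not behave this way.

## Recommendations

For the pipelines studied here, accurate gene trees and consistency under recombination cannot both be guaranteed. A guarantee for an accurate estimator must restrict the model further, for instance by excluding short species tree branches. Screening each locus for recombination does not avoid the conflict, because the screen can be regarded as part of the estimator.

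We do not claim that failure is common in practice. The bias may be very small when recombination is weak, and simulations have often found little effect (Lanier and Knowles 2012; Zhu et al. 2022). The proofs suggest that simulations should include founder events and unequal population sizes near short branches. In such cases a site-pattern analysis is a useful check. Unequal frequencies of the two minor estimated topologies should also be interpreted with care, since they can arise without gene flow.

Our theorems do not cover procedures that share information between loci while estimating gene trees, such as binning and co-estimation. They also leave open arbitrary summary rules on larger taxon sets, and models in which all population sizes are exactly equal.

## Theoretical Results

### Species Trees and Recombining Loci

*Species tree.*—A species tree $S$ is a dated rooted tree whose $n$ leaves lie at time zero. Each branch, including the infinite branch above the root, is divided into finitely many epochs. An epoch has a population size $N$ and a mutation rate $u$. One recombination rate $r$ applies to the whole tree. The length of a branch in coalescent units is the integral of $1/N$ along it.

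Fix arbitrary nonempty open intervals $I_N,I_u,I_r\subset(0,\infty)$. The *clock model* consists of all binary species trees with $u=1$ throughout, all sizes in $I_N$, and $r\in I_r$. The *clock-free model* instead allows each epoch any $u\in I_u$. Durations are unrestricted. The intervals may be as narrow as desired, and $I_r$ may lie arbitrarily close to zero.

Changes of size within a branch arise whenever taxa are pruned from a tree with constant sizes on its branches. Thus epochs add no generality for plurality methods that analyze each triplet or quartet separately on arbitrarily many taxa, as those of Roch and Warnow do.

*Loci.*—Loci are independent and have $k$ sites each. One sequence is sampled per species, and a *cell* is a pair consisting of a species and a site. Ancestry follows the coalescent with recombination (Hudson 1983). A lineage is a set of cells, and initially each species has one lineage containing its $k$ cells.

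Backward in time, each pair of lineages in a population merges at rate $1/N$. At each of the $k-1$ links between sites, each lineage splits at rate $r$ into its left and right parts, with no effect if one part is empty. The genealogy of a single site has the ordinary multi-species coalescent distribution, whatever the value of $r$.

*Sequences.*—Given their genealogies, sites evolve independently under the Jukes–Cantor model: a nucleotide is replaced by a uniform random nucleotide at rate $u$. The length $\ell$ of a gene tree edge is the integral of $u$ along it, or $4/3$ times the expected number of substitutions per site. We call $z=e^{-\ell}$ its *factor*. Its transition matrix is $zI+\frac{1-z}{4}\mathbf 1\mathbf 1^{\mathsf T}$, which remains stochastic for all $z\in[-1/3,1]$.

Let $P_G$ be the site-pattern distribution on a gene tree $G$. We write $\Pr_G$ and $\mathbb E_G$ for a recombination-free locus with this gene tree, that is, for $k$ independent draws from $P_G$. We write $\mathbb E_S$ for a locus generated on the species tree $S$.

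We use the Fourier description of $P_G$ (Evans and Speed 1993). Identify the nucleotides with $\mathbb Z_2^2$, put $\chi_g(x)=(-1)^{g\cdot x}$, and assign $g_a\in\mathbb Z_2^2$ to each leaf $a$. If $\sum_a g_a=0$, then at one site

$$
\mathbb E_G\prod_a\chi_{g_a}(X_a)=\prod_{e:\,g_e\ne0}e^{-\ell_e},\tag{1}
$$

where $g_e$ is the sum of the $g_a$ on one side of $e$. If $\sum_a g_a\neq0$, the expectation is zero. These coordinates determine $P_G$ linearly.

### Estimated Gene Trees and Species Tree Reconstruction

*Estimators.*—An estimator is any rule, possibly randomized, that takes the alignment of one locus and returns a rooted topology for each triplet or an unrooted topology for each quartet. This includes estimating a tree on all species. The rule may use the order of the sites. An unresolved or discarded estimate is recorded as a uniformly random resolution, which preserves the differences between topology probabilities. An estimator is *equivariant* if relabeling the input species relabels its output distribution in the same way.

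*Pipelines.*—Rooted triplet consensus (RT) and quartet consensus (QC) take the most frequent topology on each subset and return the tree displaying all of them, if it exists. Exact ASTRAL returns a tree agreeing with the largest number of estimated quartets. We consider two types of pipeline.

- **Type I.** Any number of species and any estimator, followed by RT, QC, exact ASTRAL, or the triplet analogue of exact ASTRAL.
- **Type II.** Three species (rooted) or four species (unrooted) and an equivariant estimator, followed by any rule applied to the estimated topologies.

We also consider *score methods*. These assign a real score $\sigma_T(X)$ to each topology $T$ and locus alignment $X$, and maximize the sum over loci. Examples are fully partitioned maximum likelihood and the exact optimization problem of weighted ASTRAL (Zhang and Mirarab 2022).

A procedure is *consistent* in a model if, for every species tree in that model, it returns the correct topology with probability tending to one as the number of loci grows. The length $k$ stays fixed.

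*Support for an edge.*—Let $e$ be an internal edge of a binary gene tree $G$. In the rooted case, let $A,B$ be the clades immediately below $e$ and let $C$ be the sister of $A\cup B$. In the unrooted case, let $A,B\mid C,D$ be the four subtrees around $e$. Let $\phi_{AB}(X)$ be the fraction of triplets in $A\times B\times C$ estimated as $ab|c$, or of quartets in $A\times B\times C\times D$ estimated as $ab|cd$, averaged over the estimator's randomness. Define $\phi_{AC}$ and $\phi_{BC}$ similarly, and put

$$
q_e(G)=\mathbb E_G\,\phi_{AB}.
$$

Random guessing gives $q_e=1/3$. The probability of estimating the whole topology of $G$ correctly is at most $q_e(G)$.

### Consistency and Unresolved Species Trees

A *polytomy* will mean a rooted topology $H$ with one trifurcation and no other unresolved vertex. Call its three descendant clades $A,B,C$, and its three resolutions $T_{AB},T_{AC},T_{BC}$. For unrooted methods we require the set $D$ of remaining species to be nonempty.

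A function $\phi$ of an alignment is *null for $H$* if $\mathbb E_S\phi=0$ for every species tree $S$ with topology $H$. Here $N$, $r$ and $u$ range over all positive values, except that $u=1$ in the clock model.

**Lemma 1 (Analyticity).** *For a fixed topology and fixed numbers of epochs, each alignment probability is real analytic in the positive durations, sizes and rates. It remains continuous when the duration of a finite epoch tends to zero.*

*Proof.* Generate the alignment backward in time. When a replacement event hits site $i$ on a lineage, give one fresh uniform nucleotide to all the still unassigned cells of site $i$ in that lineage. The lineages and the partial assignment form a finite-state Markov chain whose generator is linear in $1/N$, $r$ and $u$.

Each finite epoch contributes a matrix exponential. In the last epoch every cell is eventually assigned, so the final probabilities solve a nonsingular linear system with coefficients linear in these rates. Alignment probabilities are polynomials in the resulting entries. ∎

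**Lemma 2 (Consistency gives null statistics).** *In either model, consistency of a pipeline of type I or II implies that $\phi_{AB}-1/3$ is null for $H$. Consistency of a score method implies that $\sigma_{T_{AB}}-\sigma_{T_{AC}}$ is null for $H$. For type II, it suffices that species trees with different topologies never give the same distribution of estimated gene trees.*

*Proof.* Let $S_0$ have topology $H$ and parameters in the prescribed intervals. By inserting a branch whose duration tends to zero, we can approach $S_0$ through any of its three resolutions.

For a consistent score method, the law of large numbers implies that the true topology maximizes the expected score. By continuity, the three resolutions have equal expected scores at $S_0$.

For type I, the same reasoning gives $\mathbb E_S\phi_{AB}\ge\max(\mathbb E_S\phi_{AC},\mathbb E_S\phi_{BC})$ whenever $S$ has topology $T_{AB}$. For RT and QC this holds subset by subset. For ASTRAL and its triplet analogue, it holds because the three resolutions differ only on the subsets defining these fractions. The three expectations therefore agree at $S_0$, and they sum to one.

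For type II, put $d(S)=\mathbb E_S(\phi_{AB}-\phi_{AC})$. If $d(S)=0$ for some $S$ with topology $T_{AB}$, exchanging the species $b$ and $c$ changes the topology without changing the distribution of the estimate. This is excluded by hypothesis.

The parameter set of a rooted topology is convex for fixed epoch counts, and epochs can be subdivided freely. Hence $d$ has constant sign on the trees with topology $T_{AB}$. By equivariance it has the opposite sign on those with topology $T_{AC}$. Thus $d(S_0)=0$, and likewise for the other pairs.

Finally, Lemma 1 extends each identity from the prescribed intervals to all positive parameter values. ∎

*Limiting species trees.*—A statistic that is null for $H$ also has mean zero under limits of species trees with topology $H$. We use three limiting kinds of epoch.

- A *quiet epoch* has $N=\infty$, so no lineages merge.
- A *linked pulse* of strength $s$ runs Kingman's coalescent on the current lineages for $s$ coalescent units, without mutation or recombination. It is the limit of an epoch with duration $\delta\to0$ and $N=\delta/s$, the instantaneous bottleneck of Galtier et al. (2000). A pulse with $s=\infty$ is called *total*.
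- An *unlinked pulse* of strength $\varepsilon$ separates the sites and runs Kingman's coalescent for $\varepsilon$ units independently at each site. It arises from an epoch with duration $\delta$ and $N=\delta/\varepsilon$ by letting first $r\to\infty$ and then $\delta\to0$.

To justify the last description, note that mergers and mutations in a fixed finite epoch occur at a total rate bounded independently of $r$. With probability tending to one as $r\to\infty$, recombination separates all sites in each interval delimited by these events and the ends of the epoch. Mergers between different sites then leave no trace, and the sites evolve independently.

All three kinds can occur in one tree. Take the limits for quiet epochs and linked pulses first, then let $r\to\infty$, and finally shrink the unlinked pulses. Each step is a limit of the finite transition matrices in Lemma 1, with adjacent durations adjusted to keep the leaves contemporaneous. Once $r\to\infty$, each quiet epoch also separates all sites. In our constructions the infinite epoch follows a total pulse, so its parameters have no effect.

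### The Dilution Identities

Fix a polytomy $H$ and ages for its binary vertices. Choose an open time interval $J$ above the roots of $A,B,C$ and below the parent of the trifurcation, if there is one. Fix the mutation rates as well, with $u=1$ during $J$ on the lineages ancestral to $A$, $B$ or $C$.

For $t_1\le t_2$ in $J$, let $P(t_1,t_2)$ be the site-pattern distribution of the gene tree in which $A$ and $B$ join at $t_1$ and $C$ joins them at $t_2$. Both $P(t_1,t_1)$ and $P(t_2,t_2)$ come from unresolved gene trees.

For a statistic $\phi$, let $p(Q)$ be its expectation when the $k$ sites are independent with distribution $Q$. This is a polynomial in $Q$ of degree at most $k$.

**Lemma 3 (Dilution).** *Let $\phi$ be null for $H$, and let $P=P(t_1,t_2)$ with $t_1<t_2$. If $Q$ is either $P(t_2,t_2)$ or $P(t_1,t_1)$, then*

$$
p\bigl(wP+(1-w)Q\bigr)=w\,p(P)\qquad(0\le w\le1).\tag{2}
$$

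*Proof.* Construct a limiting species tree with topology $H$, with $r\to\infty$ and the trifurcation at $t_1$. All its finite epochs are quiet except for the following pulses.

1. Immediately above each binary vertex there is a total pulse.
2. At the top of the branches above $A,B,C$ there are linked pulses of strengths $s_A,s_B,s_C$.
3. Immediately above the trifurcation there is a linked pulse of strength $s$, followed by an unlinked pulse of strength $\varepsilon$.
4. At time $t_2$ in the same branch there is a total pulse.

Just before the pulses in item 2, each of $A,B,C$ has one ancestral copy of each site, and every copy is on its own lineage. Let $\pi_i$ record which copies of site $i$ share a lineage after the linked pulse in item 3. Its possible values are $0$ (none), $AB$, $AC$, $BC$ and $ABC$. The sequence $(\pi_1,\dots,\pi_k)$ is exchangeable.

Given this sequence, the sites are independent, and site $i$ has a distribution $Q_{\pi_i}$. The five distributions $Q_\pi$ depend on $\varepsilon$ but not on $s,s_A,s_B,s_C$. Put $\Delta_\pi=Q_\pi-Q_0$, and let $p_j[\cdot,\dots,\cdot]$ be the $j$th derivative of $p$ at $Q_0$.

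Expand $\bigotimes_i(Q_0+\Delta_{\pi_i})$ according to the set of sites that contribute a factor $\Delta$. Exchangeability and nullity give

$$
0=p(Q_0)+\sum_{j=1}^k\frac1{j!}\sum_{\pi_1,\dots,\pi_j\ne0}\Pr(\pi_1,\dots,\pi_j)\,p_j[\Delta_{\pi_1},\dots,\Delta_{\pi_j}],\tag{3}
$$

where the probability refers to the first $j$ sites. Setting $s=0$ shows that $p(Q_0)=0$.

*First order in $s$.* Let $\psi_j(s)$ be the probability that $j$ specified lineages all merge in a pulse of strength $s$. Then $\psi_1=1$, and $\psi_j$ vanishes to order exactly $j-1$ at zero. Hence $\psi_1,\dots,\psi_k$ are linearly independent.

A single merger above the trifurcation affects all of the sites $1,\dots,j$ precisely when it joins two lineages, from two of the clades, that each carry all these sites. For a pair $xy\in\{AB,AC,BC\}$, it follows that

$$
\Pr(\pi_1=\dots=\pi_j=xy)=s\,\psi_j(s_x)\psi_j(s_y)+O(s^2).
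$$

Every other probability in (3) is $O(s^2)$. Therefore

$$
\sum_{xy}\sum_{j=1}^k\frac{\psi_j(s_x)\psi_j(s_y)}{j!}\,p_j[\Delta_{xy},\dots,\Delta_{xy}]=0
$$

for all $s_A,s_B,s_C$. The products $\psi_i(s_A)\psi_j(s_B)\psi_l(s_C)$ are linearly independent. For $j\ge2$, the index triples $(j,j,1)$, $(j,1,j)$ and $(1,j,j)$ each occur once. Consequently

$$
p_j[\Delta_{xy},\dots,\Delta_{xy}]=0\quad(j\ge2),\qquad
p(Q_0+w\Delta_{xy})=w\,p_1[\Delta_{xy}].\tag{4}
$$

At $\varepsilon=0$ we have $Q_0=P(t_2,t_2)$ and $Q_{AB}=P$. This proves the first case of (2).

*Second order in $s$.* We next show that

$$
p_2[\Delta_{xy},\Delta_{x'y'}]=0\qquad\text{for all pairs }xy,\ x'y'.\tag{5}
$$

This is trivial if $k=1$. Otherwise, compare (3) at $(s_A,s_B,s_C)=(\infty,0,0)$ and at $(0,0,0)$. In the first setting all copies from $A$ start on one lineage. In the second, every copy starts on its own lineage.

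The terms with $j=1$ agree, because the distribution of a single site is the same. In both settings, each affected site requires a further merger involving its own copy from $B$ or $C$, and a site of type $ABC$ requires two. Thus the terms with $j\ge3$, and those with $j=2$ involving $ABC$, are $O(s^3)$.

Two specified disjoint pairs of lineages both merge with probability $s^2+O(s^3)$. Three specified lineages all merge with probability $\frac32s^2+O(s^3)$. The second event replaces the first exactly when $s_A=\infty$ and $\pi_1,\pi_2\in\{AB,AC\}$. Subtracting the two instances of (3) gives

$$
\frac{s^2}{4}\,p_2[\Delta_{AB}+\Delta_{AC},\,\Delta_{AB}+\Delta_{AC}]+O(s^3)=0.
$$

Together with (4), this yields $p_2[\Delta_{AB},\Delta_{AC}]=0$. Giving $B$ or $C$ the role of $A$ completes the proof of (5).

*Dependence on $\varepsilon$.* Equations (4) and (5) hold for every $\varepsilon\ge0$. Let $\Delta_+=\Delta_{AB}+\Delta_{AC}+\Delta_{BC}$. With primes denoting derivatives in $\varepsilon$, the backward equations of the three-lineage coalescent are

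$$
Q_0'=\Delta_+,\qquad Q_{xy}'=Q_{ABC}-Q_{xy}.
$$

In particular, $\Delta_{xy}'=\Delta_{ABC}-\Delta_{xy}-\Delta_+$. Put $h_{xy}=p(Q_{xy})$, which equals $p_1[\Delta_{xy}]$ by (4). Differentiating the latter expression and using (5), we get

$$
h_{xy}'=p_2[\Delta_+,\Delta_{xy}]+p_1[\Delta_{xy}']=R-h_{xy},\qquad R=p_1[\Delta_{ABC}-\Delta_+].
$$

Differentiating $p(Q_0)=0$ gives $\sum_{xy}h_{xy}=0$ for all $\varepsilon$. Summing the three differential equations therefore shows that $R=0$. Hence

$$
p(Q_{AB})=e^{-\varepsilon}p(P).
$$

Since $Q_{AB}=e^{-\varepsilon}P+(1-e^{-\varepsilon})P(t_1,t_1)$, this is the second case of (2) with $w=e^{-\varepsilon}$. The value $w=0$ follows by continuity. ∎

**Corollary 1.** *Let $\phi$ be null for $H$, and put $\lambda=e^{-t_1}$ and $\eta=e^{-t_2}$. There are constants $\beta_0,\dots,\beta_3$ such that*

$$
p\bigl(P(t_1,t_2)\bigr)=(\lambda-\eta)(\beta_0+\beta_1\lambda+\beta_2\eta+\beta_3\lambda\eta).\tag{6}
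$$

*Proof.* Let $g_A,g_B,g_C$ be the sums of the Fourier labels in the three clades, and write $[g]$ for the indicator that $g\ne0$. By (1), each coordinate of $P(t_1,t_2)$ is a constant times

$$
\lambda^{[g_A]+[g_B]-[g_A+g_B]}\;\eta^{[g_A+g_B]+[g_C]-[g_A+g_B+g_C]}.
$$

Both exponents lie in $\{0,1,2\}$. In particular, $p(P)$ is a polynomial in $\lambda$ and $\eta$. Differentiating (2) at $w=0$ gives

$$
p(P)=\nabla p(Q)\cdot(P-Q).\tag{7}
$$

For $Q=P(t_2,t_2)$, the right side has degree at most two in $\lambda$. For $Q=P(t_1,t_1)$, it has degree at most two in $\eta$. It vanishes when $\lambda=\eta$, which gives (6). ∎

## Species Tree Estimation under a Strict Molecular Clock

### Rooted Triplets

The *one-site rule* reads the first site. If exactly two species agree there, it makes them siblings. Otherwise it chooses a topology uniformly. This is the estimator of Roch and Warnow (2015) at sequence length one.

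**Theorem 1 (One site is optimal).** *Suppose a rooted pipeline of type I or II on three species is consistent in the clock model at some locus length $k$. For each topology $ab|c$ there is a constant $\kappa\le1/2$ such that*

$$
\Pr\nolimits_G(\text{the estimate is }ab|c)=\frac13+\kappa\left(e^{-2t_1}-e^{-2t_2}\right)\tag{8}
$$

*for every clocklike gene tree $G$ in which $a,b$ join at $t_1$ and $c$ joins at $t_2>t_1$. The one-site rule has $\kappa=1/2$ and makes RT consistent.*

*Proof.* Apply Lemmas 2 and 3 to $\phi_{AB}-1/3$, with $J=(0,\infty)$. The nonzero Fourier coordinates of $P$ are $1$, $\lambda^2$, $\eta^2$ and $\lambda\eta^2$. Equation (7) with $Q=P(t_1,t_1)$ therefore gives

$$
p(P)=\alpha(\lambda)(\lambda^2-\eta^2)
$$

for a polynomial $\alpha$. By (6) the degree in $\lambda$ is at most two, so $\alpha$ is a constant $\kappa$.

To bound $\kappa$, regard (8) as a polynomial identity in $\lambda$ and $\eta^2$. At $\lambda=1$, the species $a$ and $b$ coincide and are joined to $c$ by a path with factor $\eta^2$. Replacing this factor by $-1/3$ still gives a probability distribution on site patterns. Hence $\frac13+\frac43\kappa\le1$, and $\kappa\le1/2$.

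For the one-site rule, the probability of returning $ab|c$ minus that of returning $ac|b$ is $\Pr(X_a=X_b)-\Pr(X_a=X_c)$. On $G$ this equals $\frac34(\lambda^2-\eta^2)$. The two errors are equally likely, so $\kappa=1/2$.

On a species tree with topology $ab|c$, the same difference is

$$
\tfrac34\,\mathbb E_S\left(e^{-2\tau_{ab}}-e^{-2\tau_{ac}}\right),
$$

where $\tau_{xy}$ is the coalescence time of $x$ and $y$ at the first site. This is positive, because $\tau_{ab}$ is stochastically strictly smaller than $\tau_{ac}$. The same holds with $bc$ in place of $ac$, so RT is consistent. ∎

For example, suppose the internal edge of $G$ carries 0.01 expected substitutions per site. The estimator in a consistent pipeline then recovers $G$ less than 35% of the time, however long the locus is.

*Estimators that violate (8).*—If such an estimator is equivariant, Lemma 2 gives two species trees with different topologies and identical distributions of estimated gene trees. Its two discordant topologies also have unequal probabilities on some species tree. Otherwise all three probabilities would agree at every polytomy by continuity, and (8) would follow.

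The bias is not confined to extreme parameters. On three species, the proof of Lemma 3 uses only two epochs on each terminal branch and five above the root. If (8) fails, Lemma 1 implies that the three topology probabilities fail to coincide at almost every polytomy with these epoch counts. At each such polytomy, inserting a sufficiently short branch in the least probable resolution gives a species tree on which RT fails.

### Gene Trees on Any Number of Species

We use Markov's polynomial inequality in the following form. A polynomial of degree at most two that takes values in $[0,1]$ on an interval of length $d$ has derivative at most $4/d$ in absolute value there.

**Theorem 2 (An accuracy bound at every locus length).** *Suppose a pipeline of type I or II is consistent in the clock model. Let $G$ be a clocklike binary gene tree and $e$ an internal edge of length $\ell$. Let $\ell'$ be the length of the shorter edge immediately below $e$. In the unrooted case, assume that the upper end of $e$ is not the root. Then*

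$$
q_e(G)\le\frac13+\frac{4\ell}{\ell+\ell'}.
$$

*Proof.* Contract $e$ to obtain a polytomy $H$. Keep all ages fixed except the ages $t_1<t_2$ of the ends of $e$. By Lemma 2 and Corollary 1, $q_e-1/3$ has the form (6) on an open set of these ages. As a polynomial identity, this holds for all admissible $t_1$ and $t_2$.

Now fix $t_2$ at its value in $G$. The lower end of $e$ can take any age from $t_2-\ell-\ell'$ to $t_2$, so $\lambda$ ranges over $[\eta,\eta e^{\ell+\ell'}]$. On this interval $q_e$ is a polynomial of degree at most two with values in $[0,1]$, and it equals $1/3$ at $\lambda=\eta$. The tree $G$ has $\lambda=\eta e^\ell$. Markov's inequality and convexity of the exponential give

$$
q_e(G)-\frac13\le4\,\frac{e^\ell-1}{e^{\ell+\ell'}-1}\le\frac{4\ell}{\ell+\ell'}.\qquad∎
$$

Consider any sequence of estimators on $n\ge4$ species that recovers every clocklike binary gene tree with probability tending to one as $k\to\infty$. Applying Theorem 2 to one tree with $\ell'>5\ell$ shows that these estimators make exact ASTRAL inconsistent at every sufficiently large $k$.

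### Failure on a Branch of Fixed Length

The preceding results do not say how short a species tree branch must be for failure to occur. We now obtain a length that does not shrink with $k$. Population sizes are unrestricted in this subsection.

Consider rooted estimation on $\{a,b,c\}$ or unrooted estimation on $\{a,b,c,d\}$. Let $G_h$ be the clocklike gene tree in which $b,c$ join at time 1, $a$ joins at time $1+h$, and $d$, if present, joins at time 2.

A sequence of estimators, indexed by $k$, *resolves short edges* if its error probability on $G_h$ tends to zero uniformly over $k^{-1/3}\le h\le k^{-1/4}$ and over permutations of $a,b,c$. The closest-pair rule and the four-point method have this property, since their distance estimates have errors of order $k^{-1/2}$.

**Theorem 3 (Failure at 0.1 coalescent units).** *Fix $r>0$ and a sequence of estimators that resolves short edges. For every sufficiently large $k$, there is a clocklike species tree with recombination rate $r$ such that:*

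- *the branch above its sibling pair has length $0.1$ coalescent units;*
- *the estimator returns one false topology with probability greater than $1/2$.*

*If the estimator is equivariant, there are also two clocklike species trees with recombination rate $r$ and different topologies, each with this branch of length at least $0.1$, that give identical distributions of estimated gene trees.*

*Proof.* On the unresolved tree $G_0$, some topology is returned with probability at least $1/3$. Name $a,b,c$ so that this topology pairs $b$ with $c$. Put $\ell=k^{-3/10}$.

*Construction.* Keep $r$ fixed, and form a limiting species tree with $a,b$ as siblings, using only quiet epochs and linked pulses. At time 1, the following occur in order.

1. The populations of $b$ and $c$ each undergo a total pulse.
2. The populations of $a$ and $b$ join and undergo a pulse of strength $0.1$.
3. The population of $c$ joins them, and there is a pulse of strength $\log3$.

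There is a total pulse at time $1+\ell$. If $d$ is present, it joins at time 2, followed by another total pulse.

At time 1, the sequence of $a$ is divided into segments, each link having been cut independently with probability $1-e^{-r}$. Regard these segments as the first members of an infinite supply of lineages from $a$. By the sampling consistency of Kingman's coalescent, the extra lineages do not affect the data.

Let $E$ be the event that the lineages of $b$ and $c$ merge in step 3, so that $\Pr(E)=2/3$. Given $E$, the indicators that the lineages from $a$ have merged with them are exchangeable. By de Finetti's theorem they are independent Bernoulli variables given a random parameter $W$. The joint law of $E$ and $W$ does not depend on $k$.

Put $\gamma=\Pr(E,\,W=1)$. On this event, the infinitely many lineages from $a$ have all merged within $0.1+\log3$ coalescent units. The distribution function of the time to their common ancestor (Tavaré 1984) gives, with $x=e^{-0.1}/3$,

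$$
\gamma\le\sum_{j\ge1}(-1)^{j-1}(2j-1)x^{j(j-1)/2}\le1-3x+5x^3<0.233.\tag{9}
$$

*Comparison with a recombination-free locus.* Write $P_h=P_{G_h}$. Given $E$ and $W=w$, each segment independently has genealogy $G_0$ with probability $w$ and $G_\ell$ otherwise. We claim that the distribution of the alignment is within $o(1)$ in total variation of $P_{(1-w)\ell}^{\otimes k}$, uniformly in $w$.

For small $h$, the pattern probabilities of $P_h$ are smooth in $h$ and bounded away from zero. Put $\bar P=wP_0+(1-w)P_\ell$. Summing over site patterns $y$, we have

$$
\xi:=\sum_y\frac{(P_0(y)-P_\ell(y))^2}{\bar P(y)}=O(\ell^2),\qquad \bar P=P_{(1-w)\ell}+O(\ell^2).
$$

Condition on the segmentation. A segment of length $j$ has distribution $M_j=wP_0^{\otimes j}+(1-w)P_\ell^{\otimes j}$. If $Z,Z'$ are independent Bernoulli$(w)$ variables and $j\xi\le1$, its chi-squared divergence satisfies

$$
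1+\chi^2(M_j\,\|\,\bar P^{\otimes j})=\mathbb E\bigl(1+\xi(Z-w)(Z'-w)\bigr)^j\le(1+\xi)^j-j\xi\le1+j^2\xi^2.
$$

The first inequality holds because the term linear in $\xi$ has mean zero.

With probability at least $1-ke^{-r(\log^2k-1)}$, every segment has length at most $\log^2k$. In that case, multiplying over segments bounds the divergence of the alignment from $\bar P^{\otimes k}$ by $\exp(\xi^2k\log^2k)-1$. Also,

$$
\chi^2\bigl(\bar P^{\otimes k}\,\|\,P_{(1-w)\ell}^{\otimes k}\bigr)\le\exp\bigl(O(k\ell^4)\bigr)-1.
$$

Both bounds tend to zero because $k\ell^4=k^{-1/5}$. This proves the claim.

*Probability of the false topology.* If $W\le1-k^{-1/30}$, then $k^{-1/3}\le(1-W)\ell\le k^{-1/4}$. On this part of $E$, the estimator pairs $b$ with $c$ with probability $1-o(1)$. On $E\cap\{W=1\}$ the data come exactly from $G_0$, and it does so with probability at least $1/3$. By (9), the total probability is at least

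$$
\left(\frac23-\gamma\right)+\frac\gamma3-o(1)>0.51
$$

for large $k$. For each such $k$, a species tree with finite sizes and positive durations close enough to the limiting tree proves the first assertion. Its branch above $a,b$ can be kept at exactly $0.1$ coalescent units.

*Identical distributions.* On this species tree, pairing $a$ with $b$ is less probable than pairing $b$ with $c$. The reverse holds on another species tree with the same topology: place the two speciations at times 1 and $1+\ell$, and follow every speciation by a sufficiently short, strong bottleneck. The data then approach those of a relabeled $G_\ell$, which the estimator resolves.

Subdivide the two species trees so that they have the same epoch counts. Interpolate linearly between the durations and coalescent lengths of their finite epochs, and between their final population sizes. The branch above $a,b$ has length at least $0.1$ throughout, and at some point the two probabilities agree. For an equivariant estimator, exchanging $a$ and $c$ at that point gives the required second tree. ∎

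## Species Tree Estimation without a Clock

### The Form of a Consistent Score

When mutation rates can vary, each of the four subtrees around an edge can serve as the outgroup. Comparing the four resulting instances of Corollary 1 leaves only two possible terms.

**Theorem 4 (Expected support without a clock).** *Let $G$ be an unrooted binary gene tree with topology $T$, and let $e$ be an internal edge of length $\ell$. Let $L$ be the total length of the four edges adjacent to $e$, and let $T'$ be obtained from $T$ by a nearest-neighbor interchange at $e$. Every unrooted score method that is consistent in the clock-free model satisfies*

$$
\mathbb E_G(\sigma_T-\sigma_{T'})=e^{-L}\left\{\kappa_1(1-e^{-\ell})+\kappa_2(1-e^{-2\ell})\right\},\tag{10}
$$

*where $\kappa_1,\kappa_2$ do not depend on these five edge lengths.*

*For an unrooted pipeline of type I or II that is consistent in this model, $q_e(G)-1/3$ has the same form, and*

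$$
q_e(G)\le\frac13+3e^{-L}(1-e^{-\ell})\le\frac13+3\ell.\tag{11}
$$

*Proof.* Let $A,B\mid C,D$ be the subtrees around $e$. Take $\phi=\sigma_T-\sigma_{T'}$ or $\phi=\phi_{AB}-1/3$, as appropriate. By Lemma 2, $\phi$ is null for each polytomy obtained by contracting $e$ and rooting on one of its four adjacent edges.

Let $z_A,z_B,z_C,z_D$ be the factors of those edges, and put $\mu=e^{-\ell}$. With all other lengths fixed, $\mathbb E_G\phi$ is a polynomial in these five variables. Write it as

$$
\mathbb E_G\phi=\sum_m z_A^{m_A}z_B^{m_B}z_C^{m_C}z_D^{m_D}\,f_m(\mu).
$$

Put $|m|=m_A+m_B+m_C+m_D$ and $\nu_x=|m|-2m_x$.

Root on the edge leading to $D$, and choose $J$ so that all four adjacent edges extend outside it in time. The gene trees in Corollary 1 then have

$$
z_A=\alpha_A\lambda,\quad z_B=\alpha_B\lambda,\quad z_C=\alpha_C\eta,\quad z_D=\alpha_D/\eta,\quad\mu=\eta/\lambda.
$$

Varying the mutation rates on the parts of these edges outside $J$ moves $(\alpha_A,\alpha_B,\alpha_C,\alpha_D)$ over an open set. The functions (6) form a vector space, so the coefficient of each monomial in the $\alpha_x$ must itself have that form. This coefficient is

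$$
\lambda^{m_A+m_B}\eta^{m_C-m_D}f_m(\eta/\lambda)=\lambda^{\nu_D}\mu^{m_C-m_D}f_m(\mu).
$$

It is homogeneous of degree $\nu_D$ in $(\lambda,\eta)$. If $f_m\ne0$, comparison with the homogeneous parts of (6) shows that $\nu_D\in\{1,2,3\}$ and

$$
\mu^{m_C-m_D}f_m(\mu)=
\begin{cases}
\beta_0(1-\mu),&\nu_D=1,\\
(1-\mu)(\beta_1+\beta_2\mu),&\nu_D=2,\\
\beta_3\,\mu(1-\mu),&\nu_D=3.
\end{cases}\tag{12}
$$

The same conclusion holds with any of the four subtrees in place of $D$, and its neighbor on the same side of $e$ in place of $C$.

Suppose $f_m\neq0$ and $|m|$ is odd. Then $m_A\ne m_B$ or $m_C\ne m_D$, and by symmetry we may assume $m_C>m_D$. This forces $\nu_C=1$, $\nu_D=3$ and $m_C=m_D+1$. Rooting toward $D$ makes $f_m$ a multiple of $1-\mu$, while rooting toward $C$ makes it a multiple of $\mu(1-\mu)$. Both multiples are constants, so this contradicts $f_m\ne0$.

Thus $|m|$ is even whenever $f_m\ne0$, and every $\nu_x$ equals 2. Since $\sum_x\nu_x=2|m|$, we obtain $m=(1,1,1,1)$. Equation (12) now gives

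$$
\mathbb E_G\phi=z_Az_Bz_Cz_D\,f(\mu),
$$

where $f$ has degree at most two and $f(1)=0$. This is the form (10).

For (11), set all four $z_x$ equal to one. Every $\mu\in[-1/3,1]$ gives a probability distribution on site patterns, so $1/3+f$ takes values in $[0,1]$ on an interval of length $4/3$. Markov's inequality gives $|f'|\le3$ there, and hence $f(\mu)\le3(1-\mu)$. ∎

### A Positive Result

The first term of (10) is realized by a one-site estimator based on the linear invariants of Lake (1987). The underlying symmetry argument is also used for weighted ASTRAL and CASTER (Zhang and Mirarab 2022; Zhang et al. 2025). We include it to show that consistent pipelines exist and that (11) has the right dependence on $L$ and $\ell$.

At the first site, let $Y_{ab|cd}$ be the average of

$$
\chi_g(X_a)\chi_g(X_b)\chi_{g'}(X_c)\chi_{g'}(X_d)
$$

over ordered pairs of distinct nonzero $g,g'$. Define $Y_T$ similarly for the other two quartet topologies, and let $\bar Y$ be the mean of the three. Return $T$ with probability $\frac13+\frac14(Y_T-\bar Y)$. These are valid probabilities because $|Y_T|\le1$.

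**Proposition 1.** *This estimator recovers a quartet gene tree with probability $\frac13+\frac16e^{-L}(1-e^{-\ell})$. Applied to every quartet, it makes QC consistent in the clock-free model.*

*Proof.* By (1), the mean of $Y_T$ is $e^{-L}$ for the true gene topology and $e^{-L-\ell}$ for the other two. This gives the first assertion. It also shows that the true gene topology is more probable than each alternative by $\omega=\frac14e^{-L}(1-e^{-\ell})$.

Now consider the genealogy of four species at the first site. Suppose its first coalescence occurs in a population holding at least three of the four lineages. Exchange those lineages just before that event. This permutes the three topologies and preserves $L$ and $\ell$, since the path lengths accumulated earlier enter only through their sum. Such genealogies therefore contribute equally to the three output probabilities.

Otherwise the first coalescence occurs in a population holding only two of the lineages, and the gene topology matches the species topology. This event has positive probability, and $\omega>0$ almost surely. The species topology is thus the most probable output for every quartet, and the law of large numbers completes the proof. ∎

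The second term of (10) arises from the quadratic invariants of Cavender and Felsenstein (1987). Fix $g\neq0$, and multiply $\chi_g(X_a)\chi_g(X_b)$ at one site by $\chi_g(X_c)\chi_g(X_d)$ at another, averaging over the two orders of the sites. On a quartet gene tree, the mean is $e^{-L}$ for the true topology and $e^{-L-2\ell}$ for the others. The differences between these statistics are null, because each species contributes only one cell and so has no linkage to lose on its terminal branch.
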